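# Exact Matrix Completion With the γ₂ Norm Needs n^{5/3} Observations for Gaussian Low Rank Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to complete a partially observed matrix is to choose the consistent matrix of least $\gamma_2$ norm (max norm). Lee and Shraibman bounded the error of this algorithm for any set of observations. They left open whether it can recover a low rank matrix *exactly*, as the trace norm does.

We settle this when the target is the product of two independent $n\times r$ Gaussian factors and the observed set is independent of the target. For $\operatorname{polylog} n\le r\le n/\operatorname{polylog} n$, the number of observations needed for the target to be even one of the minimizers is $nr+n^2/\sqrt r$, up to logarithmic factors. The lower bound holds for every observed set, and random sets attain it. At every rank, the algorithm fails with high probability on $o(n^{5/3})$ observations, however it breaks ties.

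Uniqueness has a sharp threshold at rank $(16n^2\ln n)^{1/3}$, and it is the *low* ranks that fail. From any constant factor above the threshold up to rank $n/\operatorname{polylog} n$, the target is the unique minimizer given $O(nr\log^2 n)$ random entries. At any constant factor below it, the target is not the unique minimizer even when 99% of its entries are observed.

## 1 Introduction

In *matrix completion* we are shown the entries of an $n\times n$ matrix $Y$ on a set $S$, and must infer the others. A *completion* is a matrix that agrees with $Y$ on $S$. The standard convex approach returns a completion of least norm. Following Lee and Shraibman [1], we write $\mathrm{Alg1}(\mathrm{Tr})$ for this algorithm with the trace norm, and $\mathrm{Alg1}(\gamma_2)$ for the version with the $\gamma_2$ norm.

The known guarantees for $\gamma_2$ are approximate. They were proved first for random samples [2, 3], then for expanders and sparsifiers [4], and then for every sample. Below, $\gamma_2^*$ is the dual norm.

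**Theorem 1 ([1])** *Let $P$ be a probability distribution on the entries, and let $Q$ be a matrix supported on $S$. Every output $X$ of $\mathrm{Alg1}(\gamma_2)$ satisfies*
$$\sum_{i,j}P_{ij}(X_{ij}-Y_{ij})^2\le 4\gamma_2^*(P-Q)\,\gamma_2(Y)^2 .$$

When $S$ is a $d$-regular Ramanujan graph, this gives mean squared error $O(\gamma_2(Y)^2/\sqrt d)$.

For the trace norm, a line of work begun by Candès and Recht [5] gives exact recovery. We use the following version. The *leverage* of row $i$ of a matrix is the squared length of the projection of $e_i$ onto the column space. The leverage of a column is defined symmetrically.

**Theorem 2 ([6, Theorem 1])** *Let all rows and columns of an $n\times n$ matrix $Z$ have leverage at most $\mu$. Observe each entry independently with probability at least $c_0\mu\log^2(2n)$. With probability at least $1-c_1n^{-c_2}$, the matrix $Z$ is its own unique completion of least trace norm. Here $c_0,c_1,c_2>0$ are universal constants.*

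Thus $nr\operatorname{polylog} n$ entries suffice for a typical matrix of rank $r$. Lee and Shraibman point out that they know no way to prove such a result for $\gamma_2$ [1, Section 1]. To our knowledge, later work does not decide the matter. The lower bounds of [7, 8] are minimax bounds for noisy observations. Fang et al. [9] note that the known rates for $\gamma_2$ on exactly low rank matrices are worse than those for the trace norm, and respond by adding a trace norm penalty.

We study the basic random model $Y=GH^T$, where $G$ and $H$ are $n\times r$ matrices of independent standard Gaussians, and $S$ is independent of $Y$. We prove the following statements, each with high probability.

1. For $\operatorname{polylog} n\le r\le n/\operatorname{polylog} n$, it takes $nr+n^2/\sqrt r$ observations, up to logarithmic factors, before $Y$ is a possible output of $\mathrm{Alg1}(\gamma_2)$. At no rank do $o(n^{5/3})$ observations suffice.

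2. An analogue of Theorem 2 does hold for ranks between $(1+\varepsilon)(16n^2\ln n)^{1/3}$ and $n/\operatorname{polylog} n$. Below $(1-\varepsilon)(16n^2\ln n)^{1/3}$, uniqueness fails as soon as $n^{2-\varepsilon/2}$ entries are missing.

3. Suppose that $r\ge\operatorname{polylog} n$ and that $S$ has at most $d$ entries per row and column, where $r\le d\le n/(\sqrt r\operatorname{polylog} n)$. Then *every* output has mean squared error at least $\gamma_2(Y)^2/(d^2\operatorname{polylog} n)$.

The $\gamma_2$ norm is the maximum of the trace norm over weightings of the rows and columns [10]. We show that the maximizing weights sit on about $\min(n,r^{3/2})$ rows and columns. The algorithm must complete this small submatrix from the observations that happen to fall inside it. That requires a sampling rate of about $r/r^{3/2}$ when $r^{3/2}<n$.

To control the individual weights we use a leave-one-out argument. The idea comes from work on when every training point is a support vector [11, 12], which also finds a sharp threshold for all dual variables to be positive.

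## 2 Preliminaries

Throughout, $L=\ln n$ and $n$ is large. The letters $c,C$ denote positive universal constants that may change between occurrences. *With high probability* (whp) means with probability tending to 1 as $n\to\infty$, where $r$ and $S$ may depend on $n$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{tr}$ and $\|\cdot\|_3$ are the spectral, Frobenius, trace and Schatten 3-norms. We write $X\circ S$ for $X$ with its entries outside $S$ set to zero.

By *weights* we mean a pair $w=(p,q)$ of probability vectors, on the rows and on the columns. Put $X_w=\operatorname{diag}(p)^{1/2}X\operatorname{diag}(q)^{1/2}$. The $\gamma_2$ norm has two standard descriptions [10]:
$$\gamma_2(X)=\max_w\|X_w\|_{tr}=\min_{X_{ij}=\langle u_i,v_j\rangle}\ \max_{i,j}\{|u_i|^2,|v_j|^2\}. \tag{1}$$
In particular, $\gamma_2(X)$ is at most the largest Euclidean length of a row of $X$, and at most the largest length of a column.

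**Definition 3** *Weights and factorizations that attain (1) are called* optimal. *Row $i$ is* slack *if $|u_i|^2<\gamma_2(X)$ in some optimal factorization, and* tight *otherwise. The same terms apply to columns.*

For positive semidefinite $A,B$, let
$$F(A,B)=\|A^{1/2}B^{1/2}\|_{tr},\qquad \beta(A,B)=\operatorname{tr}A+\operatorname{tr}B-2F(A,B).$$
These are the fidelity and the squared Bures distance. We have $\|UV^T\|_{tr}=F(U^TU,V^TV)$, and (see [13])
$$\beta(A,B)=\min_{O\text{ orthogonal}}\|A^{1/2}-B^{1/2}O\|_F^2,\qquad 2F(A,B)=\inf_{M\succ0}\big(\operatorname{tr}MA+\operatorname{tr}M^{-1}B\big). \tag{2}$$
So $F$ is monotone and jointly concave, and $\|X_w\|_{tr}$ is concave in $w$. If $A,B\succ0$, the infimum is attained at $M=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$, which satisfies $MAM=B$.

**Lemma 4** *(a) $\|A-B\|_F^2\le4\max(\|A\|,\|B\|)\,\beta(A,B)$.*

*(b) If $E,E'$ are symmetric with spectral norm at most $1/5$, then*
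$$\beta(I+E,I+E')=\tfrac14\|E-E'\|_F^2+O(\|E\|_3^3+\|E'\|_3^3).$$

**Proof** For (a), take $U=A^{1/2}$ and $V=B^{1/2}O$ attaining the minimum in (2), and write $A-B=(U-V)U^T+V(U-V)^T$.

For (b), let $Z=E+E'+EE'$, so that $\|Z\|<1/2$. The fidelity is the sum of the square roots of the eigenvalues of $(I+E)(I+E')=I+Z$. Since $|\operatorname{tr}Z^k|\le\|Z\|^{k-3}\|Z\|_3^3$ for $k\ge3$, the binomial series gives
$$2F=2\operatorname{tr}I+\operatorname{tr}Z-\tfrac14\operatorname{tr}Z^2+O(\|Z\|_3^3).$$
By Hölder's inequality, $\operatorname{tr}Z^2=\|E+E'\|_F^2+O(\|E\|_3^3+\|E'\|_3^3)$. Finally, $\frac14\|E+E'\|_F^2-\operatorname{tr}EE'=\frac14\|E-E'\|_F^2$. ■

Our target is $Y_{ij}=\langle g_i,h_j\rangle$, where $g_1,\dots,g_n,h_1,\dots,h_n$ are independent standard Gaussian vectors in $\mathbb R^r$ and $1\le r\le n$. Write
$$x_i=|g_i|^2,\qquad y_j=|h_j|^2,\qquad A_p=\sum_ip_ig_ig_i^T,\qquad B_q=\sum_jq_jh_jh_j^T,$$
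and $F(w)=F(A_p,B_q)=\|Y_w\|_{tr}$. We use the tail bounds [14]
$$\Pr[x_i\ge r+2\sqrt{rt}+2t]\le e^{-t},\qquad \Pr[x_i\le r-2\sqrt{rt}]\le e^{-t}. \tag{3}$$
Given $g_i$, the entry $Y_{ij}$ is Gaussian with variance $x_i$. Hence for $r\ge L$, with probability $1-O(n^{-5})$,
$$|x_i-r|,\ |y_j-r|,\ |Y_{ij}|\le C\sqrt{rL}\quad\text{for all }i,j. \tag{4}$$
We also need the lengths to be spread out. Define $t(\alpha)$ by $\Pr[x_i\ge t(\alpha)]=\alpha$.

**Lemma 5** *If $r\ge L$ and $1/n\le\alpha\le1/3$, then $t(\alpha)-t(2\alpha)\ge c\sqrt{r/\ln(1/\alpha)}$.*

**Proof** Let $b=\sqrt{r/\ln(1/\alpha)}$. Let $f$ be the density of $x_i$ and $T$ its upper tail. By (3), $t(\alpha)\le r+4r/b$. So $(\ln f)'(t)=(r-2-t)/(2t)\ge-7/b$ for $0<t\le t(\alpha)+b$. It follows that $T(t)\ge e^{-7}bf(t)$ for $0<t\le t(\alpha)$. Integrating $f/T$ from $t(2\alpha)$ to $t(\alpha)$ gives $\ln2\le e^7(t(\alpha)-t(2\alpha))/b$. ■

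## 3 The algorithm

A *minimizer* is a completion of least $\gamma_2$ norm, and $\mathrm{Alg1}(\gamma_2)$ may return any minimizer. Exact recovery is impossible if $Y$ is not a minimizer, and guaranteed if it is the only one.

A *fixed* set $S$ is one that does not depend on $Y$. A *random sample of rate $\pi$* contains each entry with probability $\pi$, independently of the other entries and of $Y$. Several statements assume that
$$L^{60}\le r\le n/L^{60}. \tag{5}$$
We have not tried to optimize the exponent 60.

**Theorem 6** *Let $S$ be any fixed set.*

1. *Under (5), the probability that $Y$ is a minimizer is at most $C|S|/m+o(1)$, where*
$$m=nr+\frac{n^2}{\sqrt{r\ln(e+n/r^{3/2})}}.$$
2. *For any $1\le r\le n$, if $|S|=o(n^{5/3})$ then whp $Y$ is not a minimizer.*

This bound is tight up to logarithmic factors.

**Theorem 7** *Assume (5), and let $S$ be a random sample of rate $\pi\ge CL^2\big(r/n+\sqrt{L/r}\big)$. Then whp $Y$ is a minimizer.*

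Whether $Y$ is the only minimizer depends on the rank.

**Theorem 8** *Fix $0<\varepsilon<1$ and let $r_*=(16n^2L)^{1/3}$.*

1. *If $(1+\varepsilon)r_*\le r\le n/L^{60}$ and $S$ is a random sample of rate $\pi\ge CL^2r/n$, then whp $Y$ is the only minimizer.*
2. *If $r\le(1-\varepsilon)r_*$ and a fixed set $S$ misses at least $n^{2-\varepsilon/2}$ entries, then whp some minimizer differs from $Y$.*
3. *If $r=o(n^{2/3})$ and a fixed set $S$ misses at least one entry, then whp some minimizer differs from $Y$.*

The last theorem bounds the error from below, on the scale of Theorem 1.

**Theorem 9** *Let $L^{60}\le r\le d\le n/(\sqrt rL^5)$, and let $S$ be a fixed set with at most $d$ entries in each row and column. Then whp every minimizer $X$ satisfies*
$$\frac1{n^2}\sum_{i,j}(X_{ij}-Y_{ij})^2\ge\frac{c\,\gamma_2(Y)^2}{d^2L^9}.$$

### 3.1 Reducing to a weighted trace norm

The following criterion holds for every target matrix.

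**Lemma 10** *(a) $Y$ is a minimizer if and only if it has optimal weights $w$ such that $\|X_w\|_{tr}\ge\|Y_w\|_{tr}$ for every completion $X$.*

*(b) If for some optimal weights this inequality is strict for every completion $X\ne Y$, then $Y$ is the only minimizer.*

*(c) If an unobserved entry lies in a slack row and a slack column of $Y$, then some minimizer differs from $Y$.*

**Proof** Since $\gamma_2(X)\ge\|X_w\|_{tr}$, part (b) and the "if" direction of (a) are immediate. The function $\|X_w\|_{tr}$ is continuous, convex in $X$ and concave in $w$, and the weights form a compact convex set. By Sion's minimax theorem there is a $w$ with $\inf_X\|X_w\|_{tr}=\min_X\gamma_2(X)$, where $X$ ranges over completions. If $Y$ is a minimizer, this value is $\gamma_2(Y)$. Then $w$ is optimal for $Y$ and has the required property.

For (c), let the entry be $(i,j)$. Take optimal factorizations showing that row $i$ and column $j$ are slack, and concatenate their vectors, scaled by $1/\sqrt2$. In the resulting optimal factorization both $|u_i|^2$ and $|v_j|^2$ are below $\gamma_2(Y)$. Add a coordinate that is small and nonzero for these two vectors and zero for all others. Only entry $(i,j)$ changes, so we obtain a completion $X\ne Y$ with $\gamma_2(X)\le\gamma_2(Y)$. ■

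## 4 Recovery bounds

Theorems 6–8 follow from a description of the optimal weights. Define $\theta$ and $p^0$ by
$$\sum_i(x_i-\theta)_+=\frac{r^2}2,\qquad p^0_i=\frac{2(x_i-\theta)_+}{r^2}.$$
Define $q^0$ from the $y_j$ in the same way, and let $w^0=(p^0,q^0)$. If $\bar x$ is the mean of the $x_i$, then
$$\theta\ge\bar x-\frac{r^2}{2n},\quad\text{with equality if every $x_i$ exceeds the right side.} \tag{6}$$
For a sufficiently large constant $C_0$, put
$$\Delta=\sqrt{rL}+\frac{r^2}n,\qquad \ell=\ln(e+n/r^{3/2}),\qquad K=\min\big(n,\,C_0r^{3/2}\sqrt\ell\big).$$

**Theorem 11** *Assume (5). Then whp $Y$ has unique optimal weights $w=(p,q)$, and the following hold.*

*(a) $\|w-w^0\|_1\le L^{-2}$, and each of $p^0,q^0$ has at most $K$ nonzero entries.*

*(b) $\|A_p-I\|$ and $\|B_q-I\|$ are $O(1/L)$.*

*(c) $\|w\|_\infty=O(\Delta/r^2)$.*

*(d) If $x_i>\theta+C\Delta/L$ then $p_i>0$. If $x_i<\theta-C\Delta/L$ then row $i$ is slack. The analogous statements hold for columns.*

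We prove this in Section 5. Small ranks need only a count of dimensions.

**Lemma 12** *Almost surely $Y$ has at most $r^2$ tight rows and at most $r^2$ tight columns. Optimal weights vanish on slack rows and columns.*

**Proof** Take an optimal factorization. Project the $u_i$ onto the span of the $v_j$, and then project the $v_j$ onto the span of the new $u_i$. The result is an optimal factorization in dimension $r$, so $u_i=Tg_i$ for some matrix $T$. Tight rows satisfy $g_i^TT^TTg_i=\gamma_2(Y)>0$.

Let $N=r(r+1)/2\le r^2$. A nonzero polynomial vanishes at a Gaussian vector with probability zero. So almost surely any $N+1$ of the vectors $(g_ig_i^T,1)$ form a basis of their ambient space, and at most $N$ rows can be tight. Columns are symmetric.

The last claim follows from $2\|Y_w\|_{tr}\le\sum_ip_i|u_i|^2+\sum_jq_j|v_j|^2$, which holds for every factorization. ■

### 4.1 The number of observations

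**Proof of Theorem 6** For part 1, let $\mathcal G$ be the event that the optimal weights are unique and satisfy Theorem 11(a) and (b). On $\mathcal G$ we have $\gamma_2(Y)=(1+O(1/L))r$ and
$$\sum_{i,j}p_iq_jY_{ij}^2=\operatorname{tr}A_pB_q\le2r.$$
Permuting the rows or the columns preserves $\mathcal G$ and the distribution of the factors. Therefore
$$\mathbb E\Big[1_{\mathcal G}\sum_{(i,j)\in S}p_iq_jY_{ij}^2\Big]\le\frac{2r|S|}{n^2}. \tag{7}$$

Suppose that $\mathcal G$ holds and $Y$ is a minimizer. Let $J_1,J_2$ be the supports of $p^0,q^0$. Obtain a completion $X$ from $Y$ by setting the unobserved entries of $J_1\times J_2$ to zero, and let $Z$ be the $J_1\times J_2$ block of $X_w$.

The rest of $X_w$ consists of two submatrices of $Y_w$. One has row weight at most $L^{-2}$, and the other has column weight at most $L^{-2}$. By (1), each has trace norm at most $\gamma_2(Y)/L$. Lemma 10(a) now gives $\|Z\|_{tr}\ge(1-2/L)\gamma_2(Y)\ge r/2$. Since $Z$ has rank at most $K$,
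$$\sum_{(i,j)\in S}p_iq_jY_{ij}^2\ge\|Z\|_F^2\ge\frac{r^2}{4K}.$$
By (7) and Markov's inequality, this has probability at most $8K|S|/(rn^2)\le C|S|/m$.

For part 2 we distinguish three ranges of $r$.

Let $r\le n^{1/12}$. By Lemma 12 and symmetry, a given entry lies in a tight row and a tight column with probability at most $r^4/n^2\le n^{-5/3}$. So whp no entry of $S$ does. The completion $X=Y\circ S$ then has $X_w=0$ for all optimal weights $w$ of $Y$, and Lemma 10(a) applies.

Let $n^{1/12}<r<n^{9/10}$. By part 1, it suffices to check that $m\ge cn^{5/3}$. This is clear if $r\ge n^{2/3}$. Otherwise $z=n/r^{3/2}\ge1$, and the second term of $m$ is $n^{5/3}z^{1/3}/\sqrt{\ln(e+z)}\ge cn^{5/3}$.

Let $r\ge n^{9/10}$. Whp $\|Y\|_F^2\ge n^2r/2$ and $\|Y\|\le\|G\|\|H\|\le9n$, so
$$\gamma_2(Y)\ge\frac{\|Y\|_{tr}}n\ge\frac{\|Y\|_F^2}{n\|Y\|}\ge \frac r{18}.$$
Split $Y\circ S$ into the rows with at most $\sqrt{|S|}$ observations and the remaining rows, of which there are at most $\sqrt{|S|}$. Bound the first part by its row lengths and the second by its column lengths. With (4) this gives $\gamma_2(Y\circ S)\le C|S|^{1/4}\sqrt{rL}=o(r)$. ■

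**Proof of Theorem 7** Fix $Y$ satisfying (4) and Theorem 11. Row $i$ of $Y_w$ has leverage
$$p_i\,g_i^TA_p^{-1}g_i=O(\Delta/r)=O\big(\sqrt{L/r}+r/n\big),$$
and the same bound holds for columns. By Theorem 2, whp $Y_w$ is its own unique completion of least trace norm. If $X$ is a completion of $Y$, then $X_w$ is a completion of $Y_w$. So Lemma 10(a) applies. ■

### 4.2 The threshold for uniqueness

**Proof of Theorem 8** The definition of $r_*$ gives
$$\frac{r^2}{2n}=2\sqrt{rL}\,(r/r_*)^{3/2}.$$
Also $\bar x=r+o(\sqrt r)$ whp.

In part 1 we have $\Delta\le2r^2/n$. By (3), whp every $i$ satisfies
$$x_i\ge r-2\sqrt{(1+\varepsilon)rL}\ge r-\frac1{1+\varepsilon}\cdot\frac{r^2}{2n}.$$
Thus (6) holds with equality, and $x_i-\theta\ge c\varepsilon\Delta$ for all $i$. The same is true for columns. By Theorem 11(d) all weights are positive, so $X\ne Y$ implies $X_w\ne Y_w$. The proof of Theorem 7 then gives the strict inequality required by Lemma 10(b).

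For parts 2 and 3, Lemma 10(c) reduces the task to finding an unobserved entry whose row and column are slack. If $r<L^{60}$, then by Lemma 12 and symmetry any given entry has this property with probability at least $1-2r^2/n$. So we may assume (5). In both parts $\Delta=O(\sqrt{rL})$, and hence $\Delta/L=o(\sqrt r)$.

In part 2, (6) gives $\theta\ge r-2(1-\varepsilon)^{3/2}\sqrt{rL}-o(\sqrt r)$. Call a row or column *short* if its vector has squared length at most $r-2(1-\varepsilon)\sqrt{rL}$. By Theorem 11(d), whp all short rows and columns are slack. Rows and columns are short independently. By Cramér's moderate deviation theorem, each is short with probability
$$\alpha=n^{-(1-\varepsilon)^2+o(1)}\ge n^{-1+\varepsilon}.$$
Let $N\ge n^{2-\varepsilon/2}$ be the number of unobserved entries. The number of them that lie in a short row and a short column has mean $N\alpha^2$ and variance at most $N\alpha^2+2nN\alpha^3$. By Chebyshev's inequality, it is zero with probability at most $3n^{-\varepsilon/2}$.

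In part 3 we have $K=o(n)$, so whp only $o(n)$ of the $x_k$ exceed $\theta$. For each constant $z>1$, the central limit theorem shows that whp a constant fraction of them exceed $r+z\sqrt r$. Hence $\theta\ge r+z\sqrt r$ whp. By Theorem 11(d) and Chebyshev's inequality, a given row is slack with probability at least $1-2/(z-1)^2-o(1)$. The same holds for a given column, and $z$ is arbitrary. ■

### 4.3 The error of every output

**Proof of Theorem 9** Let $k=\lfloor nr/(dL^4)\rfloor$, so that $r^{3/2}L-1\le k\le n/L^4$. Put $\alpha=3k/(2n)$, $t_1=t(\alpha)$ and $t_2=t(2\alpha)$. Then $r\le t_2\le t_1\le2r$, and Lemma 5 gives $t_1-t_2\ge c\sqrt{r/L}$.

We first construct a completion of small norm. Call a row or column *long* if its vector has squared length above $t_2$. Shrink these vectors to squared length $t_2$, and let $\widetilde Y$ be the new matrix of inner products. Then $\gamma_2(\widetilde Y)\le t_2$. The difference $R=Y-\widetilde Y$ is supported on the long rows and long columns. By (4), its entries are $O(\sqrt{L/r}\cdot\sqrt{rL})=O(L)$.

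Since $2\alpha d\le3r/L^4$, the Chernoff bound shows that whp every column has $O(r/L^4)$ observations in long rows, and every row has $O(r/L^4)$ observations in long columns. So $R\circ S$ is the sum of a matrix whose columns have length $O(\sqrt r/L)$ and a matrix whose rows have length $O(\sqrt r/L)$. As $\widetilde Y+R\circ S$ is a completion, every minimizer $X$ satisfies
$$\gamma_2(X)\le t_2+O(\sqrt r/L). \tag{8}$$

Now let $J_1,J_2$ index the $k$ longest $g_i$ and the $k$ longest $h_j$. Whp all these vectors have squared length at least $t_1$. Put $\hat A=\frac rk\sum_{i\in J_1}g_ig_i^T/x_i$, and define $\hat B$ likewise. Both have trace $r$. Directions are independent of lengths, so $\mathbb E\|\hat A-I\|_F^2\le r^2/k=O(\sqrt r/L)$. By (2) and Markov's inequality, whp
$$\beta(\hat A,\hat B)\le2\|\hat A-I\|_F^2+2\|\hat B-I\|_F^2\le\sqrt rL^{-3/4}.$$
Let $Y',X'$ be the $J_1\times J_2$ blocks of $Y,X$. Then
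$$\|Y'\|_{tr}/k\ge(t_1/r)F(\hat A,\hat B)\ge t_1-\sqrt rL^{-3/4},$$
while $\|X'\|_{tr}/k\le\gamma_2(X)$. Let $Y'=U\Sigma V^T$ be the compact singular value decomposition. Using (8),
$$\sqrt r\,\|X-Y\|_F\ge\langle Y'-X',UV^T\rangle\ge\|Y'\|_{tr}-\|X'\|_{tr}\ge ck\sqrt{r/L}.$$
Hence $\|X-Y\|_F^2/n^2\ge cr^2/(d^2L^9)$. Finally, $\gamma_2(Y)\le2r$ by (1) and (4). ■

## 5 Analyzing the optimal weights

It remains to prove Theorem 11. We assume (5), which gives
$$\Delta/r\le2L^{-29},\qquad r^{1/8}\le L^{-7}\sqrt\Delta,\qquad K\Delta/r^2=O(L),\qquad K\le r^{8/5}.$$

We first maximize $F$ subject to an artificial cap on the weights, and show that the solution is close to $w^0$ in $\ell_1$. We then delete one row or column at a time to control each weight separately. This will show that the cap is never reached.

Lemmas 13 and 14 below also hold, with the same proofs, when one row or column of $Y$ is deleted. In that case $\theta$ and $w^0$ are computed from the remaining vectors.

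### 5.1 Properties of the factors

For real vectors $u,v$ indexed by the rows and the columns, let
$$\Phi(u,v)=\sum_iu_i(g_ig_i^T-I)+\sum_jv_j(h_jh_j^T-I).$$
Let $s=\lfloor r^{7/4}\rfloor$, and let $x_{(k)}$ be the $k$-th largest $x_i$.

**Lemma 13** *With probability $1-O(n^{-5})$, the bounds (4) hold together with the following statements and their analogues for columns.*

*(a) $\|\sum_iu_ig_ig_i^T\|\le C(L\|u\|_1+r\|u\|_\infty)$ for all $u$.*

*(b) $\|\Phi\delta\|_F=(1+O(L^{-6}))\,r\|\delta\|_2$ for all $\delta$ with at most $s$ nonzero entries.*

*(c) $x_{(k)}-x_{(4k)}\ge c\sqrt{r/\ln(n/k)}$ for all integers $k$ with $r\le k\le n/5$.*

*(d) $\|p^0\|_\infty=O(\Delta/r^2)$, the support of $p^0$ has size at most $K$, and $\|A_{p^0}-I\|=O(L^{-6})$.*

**Proof** (a) The tail bound for the norm of a Gaussian matrix, with a union bound, gives $\|\sum_{i\in T}g_ig_i^T\|\le C(r+|T|L)$ for all sets $T$. Apply this to $T=\{i:|u_i|>t\}$ and integrate over $0\le t\le\|u\|_\infty$.

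(b) We use [15, Theorem 3.3], which was applied to matrices of this form in [16]. Let $Z_1,\dots,Z_N\in\mathbb R^\nu$ be independent centered vectors whose marginals in unit directions have subexponential norm $O(1)$. Let $k\le\min(N,\nu)$ and $0<t<1$. The theorem states that all $k$-sparse unit vectors $\delta$ satisfy
$$\left|\frac1\nu\Big|\sum_i\delta_iZ_i\Big|^2-1\right|\le C\sqrt{\frac k\nu}\,\ln\frac{eN\sqrt\nu}{k^{3/2}}+t,$$
except with probability $Ce^{-c\sqrt k}+2\Pr\big[\max_i\big||Z_i|^2/\nu-1\big|\ge t\big]$.

Take the vectors $g_ig_i^T-I$ and $h_jh_j^T-I$, with $\nu=r^2$ and $k=\min(s,N)$. Their marginals are subexponential by the Hanson–Wright inequality. Since $\|g_ig_i^T-I\|_F^2=x_i^2-2x_i+r$, we may take $t=C\sqrt{L/r}$ by (4). The resulting error is $O(Lr^{-1/8})=O(L^{-6})$.

(c) Let $\alpha=3k/(2n)$. By the Chernoff bound, $x_{(k)}\ge t(\alpha)$ and $x_{(4k)}\le t(2\alpha)$ except with probability $2e^{-ck}$. Now apply Lemma 5.

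(d) The first bound follows from (4) and (6). For the second, let $k=\lceil C_0r^{3/2}\sqrt\ell/6\rceil$. If $k>n/5$ then $K=n$. Otherwise (c) gives $k(x_{(k)}-x_{(4k)})>r^2/2$ when $C_0$ is large. Then $\theta>x_{(4k)}$, so the support has size below $4k\le K$.

For the third bound, condition on the lengths. The matrices $p_i^0g_ig_i^T$ are then independent and positive semidefinite, with norm $O(\Delta/r)=O(L^{-29})$. Their sum has mean $(1+O(\sqrt{L/r}))I$. The matrix Chernoff bound [17] gives deviation $O(L^{-6})$ except with probability $2r\exp(-cL^{17})$. ■

Part (b) extends to arbitrary $\delta$. Order the coordinates by decreasing magnitude and cut them into blocks of size $s$. The $\ell_2$ norms of the blocks after the first sum to at most $\|\delta\|_1/\sqrt s$, so
$$\|\Phi\delta\|_F=(1+O(L^{-6}))\,r\|\delta\|_2+O(r^{1/8}\|\delta\|_1). \tag{9}$$
In particular,
$$\|\Phi\delta\|_F^2=r^2\|\delta\|_2^2+O(L^{-6}\Delta)\quad\text{if }\|\delta\|_1\le2\text{ and }r^2\|\delta\|_2^2=O(\Delta). \tag{10}$$

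### 5.2 The capped problem

Let $\tau=L\Delta/r^2$. Weights are *capped* if $\|w\|_\infty\le\tau$. A *capped optimum* is a maximizer of $F$ among capped weights. By Lemma 13(d), $w^0$ is capped.

Given weights with $A_p,B_q\succ0$, let $M\succ0$ be the matrix with $MA_pM=B_q$, and put
$$a_i=g_i^TMg_i,\qquad b_j=h_j^TM^{-1}h_j.$$
The function $F$ is smooth at such weights. By (2), the gradient of $2F$ there is $(a,b)$, and $\sum_ip_ia_i=\sum_jq_jb_j=F(w)$. With $D=M-I$ we have
$$a_i=x_i+\operatorname{tr}D+\xi_i,\qquad\text{where }\xi_i=\langle D,g_ig_i^T-I\rangle. \tag{11}$$
Lemma 13(b) and duality give
$$\sum_{i\in T}\xi_i^2\le2r^2\|D\|_F^2\quad\text{whenever }|T|\le s. \tag{12}$$

**Lemma 14** *On the event of Lemma 13, every capped optimum $w$ has the following properties, and their analogues for columns.*

*(a) $\|w-w^0\|_1\le L^{-2}$, and $A_p,B_q,M$ are within $O(1/L)$ of $I$ in spectral norm.*

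*(b) $\|D\|_F^2=O(\Delta)$ and $F(w)=\theta+\operatorname{tr}D+O(\Delta/L)$.*

*(c) $p$ has $O(r^{8/5})$ nonzero entries.*

**Proof** First consider any capped $w$ with $\|w-w^0\|_1\le L^{-2}$. Lemma 13(a) and (d) give
$$\|A_p-A_{p^0}\|=O(1/L),\qquad r^2\|p\|_2^2=r^2\|p^0\|_2^2+O(\Delta/L)=O(\Delta), \tag{13}$$
and the same holds for $q$. Put $E=A_p-I=\Phi(p,0)$ and $E'=B_q-I=\Phi(0,q)$. These matrices have norm $O(1/L)$, and so does $D$ by the formula for $M$.

(a) Suppose that a capped optimum is farther than $L^{-2}$ from $w^0$. By concavity, there is a capped $w=w^0+\delta$ with $\|\delta\|_1=L^{-2}$ and $F(w)\ge F(w^0)$. The entries of $\delta$ sum to zero, and the negative ones lie in the support of $w^0$. Hence
$$\|\delta\|_1^2\le8K\|\delta\|_2^2. \tag{14}$$
By (9) and (14), $\|A_p-A_{p^0}\|_F=O(r\|\delta\|_2)$. By (10), $\|A_{p^0}-I\|_F^2=O(\Delta)$. Applying $\|Z\|_3^3\le\|Z\|\|Z\|_F^2$ to these two matrices gives
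$$\|E\|_3^3=O(L^{-6}\Delta+r^2\|\delta\|_2^2/L),$$
and the same bound holds for $E'$. Since $E-E'=\Phi(p,-q)$, Lemma 4(b) and (10) now yield
$$2F(w)=Q(w)+O(L^{-6}\Delta+r^2\|\delta\|_2^2/L),$$
where
$$Q(w)=\sum_ip_ix_i+\sum_jq_jy_j-\frac{r^2}4\|w\|_2^2.$$
In the same way, $2F(w^0)=Q(w^0)+O(L^{-6}\Delta)$.

At $w^0$ we have $\partial Q/\partial p_i=\min(x_i,\theta)$, and similarly for columns. So $w^0$ maximizes $Q$ over all weights, and $Q(w)\le Q(w^0)-r^2\|\delta\|_2^2/4$. Together with $F(w)\ge F(w^0)$, this forces $r^2\|\delta\|_2^2=O(L^{-6}\Delta)$. By (14),
$$\|\delta\|_1^2=O(L^{-6}K\Delta/r^2)=O(L^{-5}),$$
which contradicts $\|\delta\|_1=L^{-2}$.

(b) Expanding $MA_pM=B_q$ gives $E'-E=DA_p+A_pD+DA_pD$. The right side is $2D$ up to an error of Frobenius norm $O(\|D\|_F/L)$. By (10) and (13), $E$ and $E'$ have Frobenius norm $O(\sqrt\Delta)$. Therefore
$$\|D\|_F=O(\sqrt\Delta),\qquad \|D-\tfrac12(E'-E)\|_F=O(\sqrt\Delta/L).$$
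Applying (10) to $(p,q)$ and $(p,-q)$ shows that $\langle E,E'\rangle=O(L^{-6}\Delta)$. With (10) and (13) we obtain $\langle D,E\rangle=-\frac12r^2\|p^0\|_2^2+O(\Delta/L)$. Also $\sum_i(p_i-p_i^0)x_i=O(L^{-2}\sqrt{rL})$ by (a) and (4). Thus
$$F(w)=\operatorname{tr}MA_p=\sum_ip_ix_i+\operatorname{tr}D+\langle D,E\rangle=\sum_ip_i^0\Big(x_i-\frac{r^2p_i^0}2\Big)+\operatorname{tr}D+O(\Delta/L).$$
The last sum equals $\theta$.

(c) Let $k=\lceil r^{8/5}\rceil$. We may assume that $n\ge5k$, and then $\Delta\le2\sqrt{rL}$. By Lemma 13(c), the gap $\rho=x_{(k)}-x_{(4k)}$ is at least $c\sqrt{r/L}$. Call row $i$ *bad* if $|\xi_i|\ge\rho/3$. Since $r^2\Delta/\rho^2=O(r^{3/2}L^{3/2})=o(k)$, part (b) and (12) show that fewer than $k/2$ rows are bad. At most $1/\tau\le r^{3/2}<k/2$ rows have weight $\tau$.

So one of the $k$ longest rows, say $i'$, is not bad and has $p_{i'}<\tau$. By (11), a row $i$ that is neither bad nor among the $4k$ longest has $a_i<a_{i'}$. Such a row has $p_i=0$, since otherwise moving weight from $i$ to $i'$ would increase $F$. The support therefore has size at most $5k$. ■

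Between weights with these properties, $F$ is strongly concave.

**Lemma 15** *Assume the event of Lemma 13. Let $w,w'$ be weights with $O(r^{8/5})$ nonzero entries, such that $A_p,B_q,A_{p'},B_{q'}$ are within $O(1/L)$ of $I$. If $(a',b')$ is the gradient of $2F$ at $w'$, then*
$$2F(w)-2F(w')\le\langle(a',b'),w-w'\rangle-cr^2\|w-w'\|_2^2.$$

**Proof** Let $M'$ be the matrix associated with $w'$, and let $T=M'^{1/2}$. Since $Y=(GT)(HT^{-1})^T$,
$$2F(w)=\langle(a',b'),w\rangle-\beta(TA_pT,\,T^{-1}B_qT^{-1}).$$
Moreover $2F(w')=\langle(a',b'),w'\rangle$ and $TA_{p'}T=T^{-1}B_{q'}T^{-1}$. So the two arguments of $\beta$ differ by
$$T\,\Phi(p-p',0)\,T-T^{-1}\Phi(0,q-q')\,T^{-1}.$$
We have $\|T^{\pm1}-I\|=O(1/L)$, and $w-w'$ has at most $s$ nonzero entries. By Lemma 13(b), this difference equals $\Phi(p-p',q'-q)$ up to an error of Frobenius norm $O(r\|w-w'\|_2/L)$. Its Frobenius norm is therefore at least $r\|w-w'\|_2/2$. Lemma 4(a) finishes the proof. ■

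### 5.3 Leaving one row out

**Proof of Theorem 11** Whp the event of Lemma 13 holds for $Y$ and for each of the $2n$ matrices obtained by deleting a row or a column. Let $w$ be a capped optimum for $Y$.

Fix a row $i$. Let $w'$ be the capped optimum of least Euclidean norm for the matrix without row $i$, and extend it by $p_i'=0$. Primes will denote quantities associated with $w'$. The matrix $D'$, taken to be zero when undefined, is independent of $g_i$. By the Hanson–Wright inequality, $|\xi'_i|\le CL\|D'\|_F$ with probability $1-O(n^{-5})$. We assume this for every deleted row and column. Since $L\sqrt\Delta\le\Delta/L$, (11) and Lemma 14(b) give
$$a_i'=x_i+\operatorname{tr}D'+O(\Delta/L). \tag{15}$$

*Bounding one weight.* Let $\lambda=\max\{a_k':k\ne i,\ p_k'<\tau\}$. For $k\ne i$, if $a_k'>\lambda$ then $p_k'=\tau$. If $a_k'<\lambda$ then $p_k'=0$, by the optimality of $w'$. Hence
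$$\sum_k(p_k-p_k')a_k'=\sum_k(p_k-p_k')(a_k'-\lambda)\le p_i(a_i'-\lambda).$$
The corresponding sum over columns is at most zero. We also have $F(w)\ge F(w')$. Lemmas 14 and 15 therefore give $cr^2\|w-w'\|_2^2\le p_i(a_i'-\lambda)$. Since $p_i\le\|w-w'\|_2$, we obtain
$$p_i\le\|w-w'\|_2\le C(a_i'-\lambda)_+/r^2. \tag{16}$$

At most $1/\tau\le n/L$ rows have $p_k'=\tau$. So we may apply (12) to a set of $\min(s,\lfloor n/2\rfloor)$ rows $k\ne i$ with $p_k'<\tau$. As $r^2/s+r^2/n=O(\Delta)$, one of these rows has $|\xi_k'|=O(\Delta)$. For this row, (4), (11) and (15) give
$$a_i'-\lambda\le a_i'-a_k'\le C\Delta.$$
By (16), both $p_i$ and $\|w-w'\|_2$ are $O(\Delta/r^2)$.

*Removing the cap.* This argument applies to every row and column. So $\|w\|_\infty=O(\Delta/r^2)$, and the same bound follows for each $w'$. None of these weights reaches the cap $\tau=L\Delta/r^2$. By concavity, $w$ maximizes $F$ over all weights.

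The capped optimum is unique, because Lemma 15 applied to two capped optima has a nonpositive linear term. If $F$ had a second global maximizer, the points near $w$ on the segment joining them would be further capped optima. So the optimal weights are unique. With Lemmas 13(d) and 14(a), this proves (a), (b) and (c).

*Locating the support.* Since $w'$ does not reach the cap, $a_k'=\lambda$ on the support of $p'$, and so $\lambda=F(w')$. Let $\theta'$ be the value of $\theta$ computed without row $i$. Lemma 14(b) and (15) give $a_i'-\lambda=x_i-\theta'+O(\Delta/L)$.

The support of $p^0$ has size at least $1/\|p^0\|_\infty>r$. The definitions of $\theta$ and $\theta'$ thus imply $0\le r(\theta-\theta')\le(x_i-\theta)_+=O(\Delta)$. Consequently
$$a_i'-\lambda=x_i-\theta+O(\Delta/L).$$

If $x_i>\theta+C\Delta/L$, then $a_i'>\lambda$. Moving a little weight onto row $i$ improves on $w'$, which is optimal among capped weights that vanish on this row. So $p_i>0$.

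If $x_i<\theta-C\Delta/L$, then $a_i'<\lambda$, and (16) gives $w=w'$. Consider the factorization $u_k=M^{1/2}g_k$, $v_j=M^{-1/2}h_j$ of $Y$. Its squared lengths are the numbers $a_k$ and $b_j$. By the optimality of $w$, these are at most $F(w)=\gamma_2(Y)$, so the factorization is optimal. Since $a_i<\lambda=\gamma_2(Y)$, row $i$ is slack. Columns are symmetric, and this proves (d). ■
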